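# A SHORT PROOF OF CONSISTENCY FOR PARTIALLY OBSERVED GIBBS DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

Comets and Gidas proved that the maximum likelihood estimator for a Gibbs field on $Z^d$, observed through noise, is strongly consistent with an exponential rate when the parameter set is compact. Phase transitions, infinite-range interactions and nonstationary true distributions are all allowed. We give a short proof of this theorem which uses no entropy, variational principle, ergodic theorem or large deviation principle. The largest Hellinger affinity between the observed laws at two parameters, taken over random boundary conditions, is submultiplicative in the window, and identifiability makes it less than 1 on some cube. The method also gives their theorem for noncompact parameter sets, under two hypotheses that are implicit in the original proof. We show that neither can be dropped.

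*AMS subject classifications.* Primary 62M40; secondary 62F12, 60G60.

*Key words and phrases.* Gibbs fields, hidden Markov random fields, Hellinger affinity, maximum likelihood.

## 1. Introduction

A Gibbs field seen through blur and noise is a standard model in image analysis. Consistency of its maximum likelihood (ML) estimator is delicate for two reasons. The negative log-likelihood is not convex in the parameter. Moreover, one parameter may correspond to many distributions, some of them not stationary, so the normalized log-likelihood need not converge.

Younès [13] proved consistency for finite state spaces, pointwise degradation and a stationary true distribution. The general theorem is due to Comets and Gidas [2], and we know of no other proof in that generality. They construct the limiting conditional pressure, establish a variational principle for it, and handle nonstationary distributions by large deviations for empirical fields. Variational principles also underlie later work on hidden Gibbs fields [11] and on ML estimation for Gibbs point processes [3]. Nonparametric estimation by hidden fields is studied in [8].

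Our proof never takes a limit of the likelihood. Let $\theta_0$ be the true parameter and $\theta$ another one. For a finite window $\Lambda$, let $\rho(\Lambda)$ be the supremum of $\int\sqrt{qq'}$, where $q$ and $q'$ are densities of the data in $\Lambda$ under $\theta_0$ and $\theta$, each with an arbitrary random boundary condition. There are three steps.

1. Conditioning on the data away from a block only changes the law of the boundary condition of that block. Hence $\rho(\Lambda)\le\rho(V)^k$ if $\Lambda$ contains $k$ separated translates of a cube $V$.
2. If $\rho(V)=1$ for every cube, a limit of finite-volume laws gives a distribution of the data that belongs to both parameters. So identifiability gives $\rho(V)<1$ for some $V$.
3. By Markov's inequality, the likelihood ratio of $\theta$ to $\theta_0$ is then exponentially small, outside an event of exponentially small probability. A finite covering makes this uniform in $\theta$.

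These steps have precedents. Deriving consistency from affinities or tests goes back to Kraft [7], Schwartz [10] and Le Cam [9], and the covering argument to Wald [12]. Step 1 is a conditional form of Le Cam's product inequality for affinities between convex sets; see [1] for testing between convex sets with adaptively chosen conditional laws. The closest works concern hidden Markov chains. Douc, Moulines, Olsson and van Handel [4] prove ML consistency using exponential separation in place of a formula for the entropy rate. Kiefer and Sistla [6] derive exponential separation of finite chains from a gap on one block, uniform over the conditional laws of the hidden states. Our observation is that, for Gibbs fields, the definition of a Gibbs distribution and identifiability already supply such a uniform gap, without any mixing.

Section 2 describes the model and states the results. Section 3 contains the whole proof of the main theorem. Section 4 treats noncompact parameter sets, and the Appendix gives two counterexamples concerning that case.

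## 2. Notation and main results

A *window* is a nonempty finite subset of $Z^d$. We write $V_n=[-n,n]^d\cap Z^d$, $x(\Lambda)=(x_i)_{i\in\Lambda}$ and $(\tau^ix)_j=x_{i+j}$. A *local* function is a bounded Borel function of finitely many coordinates. For finite $B$, put
$$\partial_B\Lambda=\{i\in\Lambda: i+B\not\subset\Lambda\}.$$
Limits in $\Lambda$, and the phrase "for large $\Lambda$," refer to van Hove convergence: $|\Lambda|\to\infty$ and $|\partial_B\Lambda|/|\Lambda|\to0$ for every finite $B$.

### 2.1. Gibbs distributions

The spins take values in a Polish space $S$ carrying a probability measure $\mu$. This includes the finite or compact (metrizable) spaces of [2]. The interaction is a translation-invariant family of bounded Borel maps $\Phi_B:S^B\to\mathbb R^m$, indexed by windows, with
$$M=\sum_{B\ni0}\|\Phi_B\|_\infty<\infty.\tag{2.1}$$
For a boundary condition $z\in S^{Z^d}$, let $x\vee z$ equal $x$ on $\Lambda$ and $z$ elsewhere. For $\theta\in\mathbb R^m$, set
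$$U_{\Lambda,z}(x)=\sum_{B\cap\Lambda\ne\varnothing}\Phi_B(x\vee z),\qquad \pi_{\Lambda,\theta,z}(dx)=\frac{e^{\theta\cdot U_{\Lambda,z}(x)}}{Z_{\Lambda,z}(\theta)}\,\mu^\Lambda(dx),\tag{2.2}$$
where $Z_{\Lambda,z}(\theta)$ is the normalizing constant.

A law on $S^{Z^d}$ is *$\theta$-Gibbs in $\Lambda$* if the conditional law of $x(\Lambda)$, given $x(\Lambda^c)=z(\Lambda^c)$, is $\pi_{\Lambda,\theta,z}$. This property is preserved by mixtures, and by (2.2) it passes to subwindows. The laws that are $\theta$-Gibbs in every window form the set $G(\theta)$.

### 2.2. The observed process

The observations take values in a Polish space $T$. Let $\kappa$ be a probability kernel from $S$ to $T$. Define the marginal $\lambda$ and the reverse kernel $\bar\kappa$ by
$$\mu(dx_0)\kappa(dy_0|x_0)=\lambda(dy_0)\bar\kappa(dx_0|y_0).$$
Fix $W$ and $r$ with $0\in W\subset V_r$. Given $x$, the $y_i$ are independent, with probability laws
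$$P(dy_i|x)=e^{\Psi(x(i+W),y_i)}\kappa(dy_i|x_i),\tag{2.3}$$
where $\Psi$ is bounded and Borel. Let $K(\theta)$ be the set of laws of $y$ obtained from laws of $x$ in $G(\theta)$, and let $K_s(\theta)$ consist of its stationary elements.

### 2.3. Log-likelihood functions

With boundary condition $z$, the density of $y(\Lambda)$ with respect to $\lambda^\Lambda$ is
$$q_{\Lambda,\theta,z}(y)=\frac1{Z_{\Lambda,z}(\theta)}\int\exp\Big\{\theta\cdot U_{\Lambda,z}(x)+\sum_{i\in\Lambda}\Psi\big((x\vee z)(i+W),y_i\big)\Big\}\prod_{i\in\Lambda}\bar\kappa(dx_i|y_i).\tag{2.4}$$
The *free* density $q_{\Lambda,\theta}$ is obtained by keeping only the terms with $B\subset\Lambda$ or $i+W\subset\Lambda$, both in the integral and in $Z$. Integrals of densities are always taken against products of $\lambda$.

Let $\mathcal M_\Lambda(\theta)$ be the set of mixtures
$$\int q_{\Lambda,\theta,z}\,\nu(dz),\qquad \nu\text{ a probability measure on }S^{Z^d}.\tag{2.5}$$
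These are exactly the densities of $y(\Lambda)$ that arise when $x$ is $\theta$-Gibbs in $\Lambda$. Indeed, if $x$ has such a law $\nu$, conditioning on $x(\Lambda^c)$ gives (2.5). Conversely, given any $\nu$, draw $z$ from $\nu$ and resample its coordinates in $\Lambda$ from $\pi_{\Lambda,\theta,z}$.

An *admissible log-likelihood* is any function
$$l^*_\Lambda(y,\theta)=-\frac1{|\Lambda|}\log q^*_{\Lambda,\theta}(y),\qquad q^*_{\Lambda,\theta}\in\mathcal M_\Lambda(\theta)\cup\{q_{\Lambda,\theta}\}.$$
This covers all the choices in [2]: the free function $l_\Lambda$, the function $l_{\Lambda,z}$ given by (2.4), and the function $\tilde l_\Lambda$ given by the marginal $P_\theta^{(\Lambda)}$ of some $P_\theta\in K(\theta)$.

### 2.4. Main results

Fix $\Theta\subset\mathbb R^m$ and $\theta_0\in\Theta$. The parameter $\theta_0$ is *identifiable* if
$$K(\theta)\cap K(\theta_0)=\varnothing\qquad\text{for all }\theta\in\Theta\setminus\{\theta_0\}.\tag{2.6}$$
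The main theorem is Theorem 2.1 of [2].

**THEOREM 2.1.** *Suppose that $\Theta$ is compact and that (2.6) holds. Let $\hat\theta_\Lambda$ be a measurable minimizer over $\Theta$ of an admissible log-likelihood, and let $P_{\theta_0}\in K(\theta_0)$. For every $\varepsilon>0$ there is $c>0$ such that*
$$P_{\theta_0}\{|\hat\theta_\Lambda-\theta_0|\ge\varepsilon\}\le e^{-c|\Lambda|}\qquad\text{for large }\Lambda.\tag{2.7}$$
*Moreover, $\hat\theta_\Lambda\to\theta_0$, $P_{\theta_0}$-a.s., along every increasing van Hove sequence.*

REMARKS.

1. Neither $c$ nor the meaning of "large" depends on $P_{\theta_0}$ or on the admissible log-likelihood. In particular, the bound is uniform in the boundary condition.
2. The proof gives (2.7) whenever $y(\Lambda)$ has a density in $\mathcal M_\Lambda(\theta_0)$, and hence, by Lemma 3.1(ii), also when it has the free density. So it covers separate samples drawn from finite-volume distributions.

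The noncompact case needs more notation. Put
$$\Delta(\theta)=\inf_{P\in K_s(\theta_0)}\ \limsup_{n\to\infty}\frac1{|V_n|}E_P\log\frac{dP^{(V_n)}}{dP_\theta^{(V_n)}}.$$
By Lemma 3.1(ii), the choice of $P_\theta\in K(\theta)$ is immaterial. *Identifiability at infinity*, condition (2.19) of [2], is
$$\lim_{A\to\infty}\ \inf_{\theta\in\Theta:\,|\theta|\ge A}\Delta(\theta)>0.\tag{2.8}$$
For $|\theta|\ge A>0$, let $\theta^A=A\theta/|\theta|$ and
$$u_{\Lambda,z}(\theta,A)=\frac1{|\Lambda|}\Big[\log\frac{Z_{\Lambda,z}(\theta)}{Z_{\Lambda,z}(\theta^A)}-\sup_x\,(\theta-\theta^A)\cdot U_{\Lambda,z}(x)\Big].$$
For a given family of boundary conditions, possibly free, the pressure condition (2.21) of [2] is
$$\lim_{A\to\infty}\ \limsup_\Lambda\ \sup_{\theta\in\Theta:\,|\theta|\ge A}|u_{\Lambda,z}(\theta,A)|=0.\tag{2.9}$$

**THEOREM 2.2.** *Assume (2.6), (2.8) and (2.9). Assume also that*

(a) *$\Theta$ is closed;*

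(b) *there are arbitrarily large $A$ such that $\theta^A\in\Theta$ whenever $\theta\in\Theta$ and $|\theta|\ge A$.*

*Then every measurable minimizer of $l_{\Lambda,z}$ over $\Theta$ satisfies both conclusions of Theorem 2.1.*

REMARKS.

1. Conditions (a) and (b) hold for $\mathbb R^m$ and for every closed set that is star-shaped about 0. They are not listed in Theorem 2.2 of [2], but its proof uses both: (b) in Lemma 4.1 there, and (a) in the reduction to the compact case. The Appendix shows that the theorem is false without either one.
2. The theorem also holds for $\tilde l_\Lambda$ if (2.9) holds with $\sup_z|u_{\Lambda,z}|$ in place of $|u_{\Lambda,z}|$. See the end of Section 4.

## 3. A product inequality for affinities and proof of Theorem 2.1

For $\theta\in\mathbb R^m$ and $0<s<1$, define
$$\rho_s(\Lambda)=\rho_s(\Lambda;\theta)=\sup\Big\{\int q^{1-s}(q')^s:\ q\in\mathcal M_\Lambda(\theta_0),\ q'\in\mathcal M_\Lambda(\theta)\Big\}.$$
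This is invariant under translations of $\Lambda$, and lies in $(0,1]$ by Hölder's inequality. Theorem 2.1 needs only $s=1/2$. The other values are used in Section 4.

**THEOREM 3.1.** *For all $\theta$, $s$ and $n$,*
$$\limsup_\Lambda\frac{\log\rho_s(\Lambda)}{|\Lambda|}\le\frac{\log\rho_s(V_n)}{|V_{n+r}|}.$$

**THEOREM 3.2.** *If $K(\theta)\cap K(\theta_0)=\varnothing$, then $\rho_{1/2}(V_n)<1$ for some $n$.*

We first prove two standard facts (compare [2], Lemma 3.1, and [5], Chapter 4). Put
$$b(\Lambda)=\frac1{|\Lambda|}\Big(2\sum_{B\ni0}\|\Phi_B\|_\infty|\partial_B\Lambda|+\|\Psi\|_\infty|\partial_W\Lambda|\Big).$$
By (2.1) and dominated convergence, $b(\Lambda)\to0$.

**LEMMA 3.1.** *For all $y,\theta,\theta'$ and every admissible $l^*_\Lambda$:*

(i) $|l_\Lambda(y,\theta)-l_\Lambda(y,\theta')|\le2M|\theta-\theta'|$;

(ii) $|l^*_\Lambda(y,\theta)-l_\Lambda(y,\theta)|\le(1+|\theta|)\,b(\Lambda)$.

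PROOF. Changing an exponent by at most $t$ changes the logarithm of its integral by at most $t$. Replacing $\theta$ by $\theta'$ changes the exponents in the numerator and denominator of $q_{\Lambda,\theta}$ by at most $M|\theta-\theta'||\Lambda|$. This gives (i).

Passing from (2.4) to the free density deletes interaction terms of total size at most $|\theta|\sum_{B\ni0}\|\Phi_B\|_\infty|\partial_B\Lambda|$ from each exponent. It also deletes $|\partial_W\Lambda|$ terms $\Psi$ from the numerator. This gives (ii) for each $z$, and therefore for mixtures. □

**LEMMA 3.2.** *Suppose that, for each window $\Lambda$, the laws $\nu_n$ are $\theta$-Gibbs in $\Lambda$ for all large $n$. Then there are $\pi\in G(\theta)$ and a subsequence along which $\nu_n(h)\to\pi(h)$ for every local $h$.*

PROOF. For large $n$, the marginal of $\nu_n$ on $V_k$ has a density bounded by $e^{2M|\theta||V_k|}$. Along a diagonal subsequence, these densities converge weakly in $L^2(\mu^{V_k})$ for every $k$. The limits are consistent probability densities, so Kolmogorov's extension theorem gives a law $\pi$ with $\nu_n(h)\to\pi(h)$ for local $h$. The convergence extends to uniform limits of local functions.

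For local $h$, the function $\gamma_\Lambda h(z)=\int h(x\vee z)\,\pi_{\Lambda,\theta,z}(dx)$ is such a limit, because the series in (2.2) converges uniformly. Hence the identity $\nu_n(\gamma_\Lambda h)=\nu_n(h)$ passes to $\pi$. This says that $\pi$ is $\theta$-Gibbs in $\Lambda$. □

PROOF OF THEOREM 3.1. We claim that
$$\rho_s(\Lambda)\le\rho_s(J)\,\rho_s(V)\qquad\text{if }J\cup V\subset\Lambda\text{ and }(J+W)\cap V=\varnothing.\tag{3.1}$$
Let $q\in\mathcal M_\Lambda(\theta_0)$. It is the density of $y(\Lambda)$ for a field $x$ that is $\theta_0$-Gibbs in $\Lambda$, hence also in $J$ and in $V$. In particular, $y(J)$ has a density $q_J\in\mathcal M_J(\theta_0)$.

By (2.3), the conditional law of $y(J)$ given $(x,y(V))$ depends only on $x(V^c)$. So, given $x(V^c)$, the vectors $y(J)$ and $y(V)$ are independent. The conditional density of $y(V)$, given both $y(J)$ and $x(V^c)=z$, is therefore $q_{V,\theta_0,z}$. Averaging over $z$, we find that its conditional density given $y(J)$ alone is
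$$q_V(\,\cdot\,|y(J))=\int q_{V,\theta_0,z}(\cdot)\ \mathrm{Prob}\{x(V^c)\in dz\,|\,y(J)\}\ \in\ \mathcal M_V(\theta_0).$$
The same holds for $q'\in\mathcal M_\Lambda(\theta)$, with $\theta$ in place of $\theta_0$. Integrate out the coordinates in $\Lambda\setminus(J\cup V)$ by Hölder's inequality. This yields
$$\int q^{1-s}(q')^s\le\int q_J^{1-s}(q'_J)^s\Big[\int q_V^{1-s}(q'_V)^s\,d\lambda^V\Big]d\lambda^J\le\rho_s(J)\,\rho_s(V),$$
which proves (3.1).

Now tile $Z^d$ by translates of $V_{n+r}$. The number $k$ of tiles contained in $\Lambda$ satisfies $k/|\Lambda|\to1/|V_{n+r}|$. In each of them take the concentric translate of $V_n$; it stays inside its tile when $W$ is added to it. Removing these cubes one at a time by (3.1) gives $\rho_s(\Lambda)\le\rho_s(V_n)^k$. □

PROOF OF THEOREM 3.2. Suppose not. Choose $q_n\in\mathcal M_{V_n}(\theta_0)$ and $q_n'\in\mathcal M_{V_n}(\theta)$ with $\int\sqrt{q_nq'_n}\to1$. By the Cauchy–Schwarz inequality,
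$$\int|q_n-q_n'|\le2\Big(2-2\int\sqrt{q_nq_n'}\Big)^{1/2}\to0.$$
Let $\nu_n$ and $\nu_n'$ be corresponding laws of $x$, respectively $\theta_0$-Gibbs and $\theta$-Gibbs in $V_n$. Along a common subsequence, Lemma 3.2 gives limits $\pi\in G(\theta_0)$ and $\pi'\in G(\theta)$.

If $f$ is a local function of $y$, then $h(x)=E[f(y)|x]$ is a local function of $x$. Along the subsequence,
$$|\pi(h)-\pi'(h)|=\lim\Big|\int f\,(q_n-q_n')\Big|=0.$$
Thus $\pi$ and $\pi'$ give the same law of $y$. That law belongs to $K(\theta_0)\cap K(\theta)$, a contradiction. □

Define
$$D_\Lambda(y,\theta)=l_\Lambda(y,\theta)-l_\Lambda(y,\theta_0),\qquad \delta(\theta)=\sup_{s,n}\frac{-\log\rho_s(V_n;\theta)}{s\,|V_{n+r}|}.$$
Call a family of events $E_\Lambda\subset T^\Lambda$ *rare* if there is $c>0$ such that, for large $\Lambda$, we have $\int_{E_\Lambda}q\le e^{-c|\Lambda|}$ for all $q\in\mathcal M_\Lambda(\theta_0)$. A finite union of rare families is rare.

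**COROLLARY 3.1.** *Let $C\subset\mathbb R^m$ be compact, and suppose that $\delta(\theta)>a$ for every $\theta\in C$. There is a rare family $E_\Lambda$ such that, for large $\Lambda$ and $y\notin E_\Lambda$,*
$$l^*_\Lambda(y,\theta)-l^*_\Lambda(y,\theta_0)>a\qquad\text{for all }\theta\in C\text{ and all admissible }l^*_\Lambda.$$

PROOF. First fix $\theta$ and $a'<\delta(\theta)$. Let $q\in\mathcal M_\Lambda(\theta_0)$ and $q'\in\mathcal M_\Lambda(\theta)$. By Lemma 3.1(ii), $D_\Lambda=|\Lambda|^{-1}\log(q/q')+o(1)$, uniformly in $y,q,q'$. Markov's inequality for $(q'/q)^s$ gives
$$\int_{\{D_\Lambda(\cdot,\theta)\le a'\}}q\ \le\ e^{s(a'+o(1))|\Lambda|}\rho_s(\Lambda).$$
Choose $s,n$ with $sa'+|V_{n+r}|^{-1}\log\rho_s(V_n)<0$. Theorem 3.1 then shows that $\{D_\Lambda(\cdot,\theta)\le a'\}$ is rare.

For each $\theta\in C$, choose $\eta_\theta>0$ with $a+2\eta_\theta<\delta(\theta)$. Finitely many of the open sets $\{\theta':2M|\theta'-\theta|<\eta_\theta\}$ cover $C$. Call their centers $\theta_j$. The family
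$$E_\Lambda=\bigcup_j\{D_\Lambda(\cdot,\theta_j)\le a+2\eta_{\theta_j}\}$$
is rare. For $y\notin E_\Lambda$, Lemma 3.1(i) gives $D_\Lambda(y,\theta)\ge a+\min_j\eta_{\theta_j}$ throughout $C$. Since $C$ is bounded, Lemma 3.1(ii) completes the proof. □

PROOF OF THEOREM 2.1. By (2.6) and Theorem 3.2, $\delta>0$ on the compact set $C=\{\theta\in\Theta:|\theta-\theta_0|\ge\varepsilon\}$. Apply Corollary 3.1 with $a=0$. For large $\Lambda$ and $y\notin E_\Lambda$, no minimizer lies in $C$. Since $P_{\theta_0}^{(\Lambda)}$ has a density in $\mathcal M_\Lambda(\theta_0)$, this proves (2.7).

The distinct windows of an increasing sequence have distinct cardinalities, so $e^{-c|\Lambda|}$ is summable over them. By the Borel–Cantelli lemma, almost surely only finitely many of the $E_\Lambda$ occur. Taking $\varepsilon=1,\frac12,\frac13,\dots$ gives almost sure convergence. □

## 4. Proof of Theorem 2.2

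Hypothesis (2.8) is stated in terms of relative entropy, so we must compare $\Delta$ with $\delta$. The elementary estimates (4.2) and (4.3) below come from [2] (equation (3.7) and Lemma 4.1 there), and we include their proofs.

**LEMMA 4.1.** *For every $\theta$, $\Delta(\theta)\le\delta(\theta)$.*

PROOF. We may assume that $\delta=\delta(\theta)$ is finite. Write $D_\Lambda(y)=D_\Lambda(y,\theta)$, and let $E_\nu$ denote expectation when $x$ has law $\nu$.

For fixed $n$, the functions $\log(q/q')$, with $q\in\mathcal M_{V_n}(\theta_0)$ and $q'\in\mathcal M_{V_n}(\theta)$, are uniformly bounded. Hence, as $s\downarrow0$,
$$\rho_s(V_n)=1-s\inf_{q,q'}\int q\log(q/q')+O(s^2).$$
The infimum is therefore at most $\delta|V_{n+r}|$. By Lemma 3.1(ii), there are laws $\nu_n$, $\theta_0$-Gibbs in $V_n$, such that
$$E_{\nu_n}D_{V_n}\le\delta+o(1).\tag{4.1}$$

Next fix $k$ and tile $Z^d$ by a grid of translates of $V_k$. The tiles contained in $V_n$ cover all but $o(|V_n|)$ of its sites. In the numerator and denominator of $q_{V_n,\theta}$, delete every term that is not supported in one of these tiles. What remains is the product of the free densities of the tiles. As in Lemma 3.1, the logarithm changes by at most $[(1+|\theta|)b(V_k)+o(1)]\,|V_n|$.

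Do the same for $\theta_0$, and average over the $|V_k|$ shifts of the grid. Each translate of $V_k$ occurs in exactly one shift. Thus, uniformly in $y$,
$$\Big|D_{V_n}(y)-\frac1{|V_n|}\sum_{i\in V_n}D_{V_k}(\tau^iy)\Big|\le\varepsilon_k+o(1)\qquad(n\to\infty),\tag{4.2}$$
where $\varepsilon_k=(2+|\theta|+|\theta_0|)\,b(V_k)\to0$.

Let $t_n=\lfloor\sqrt n\rfloor$, and let $\bar\nu_n$ be the average over $i\in V_{n-t_n}$ of the laws of $\tau^ix$ under $\nu_n$. It is $\theta_0$-Gibbs in $V_{t_n}$, so Lemma 3.2 gives a subsequential limit $\pi\in G(\theta_0)$. This limit is stationary, because $\bar\nu_n(h\circ\tau^j)-\bar\nu_n(h)\to0$ for every $j$ and every local $h$. Let $P\in K_s(\theta_0)$ be the corresponding law of $y$. Since $|V_{n-t_n}|/|V_n|\to1$, (4.1) and (4.2) give
$$E_PD_{V_k}\le\delta+\varepsilon_k\qquad\text{for every }k.$$
By Lemma 3.1(ii), $\Delta(\theta)\le\limsup_kE_PD_{V_k}\le\delta$. □

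PROOF OF THEOREM 2.2. By (2.8), there is $a>0$ such that $\Delta(\theta)>a$ for all $\theta\in\Theta$ of sufficiently large norm. Choose $A>|\theta_0|$ as in (b), large enough for two things to hold. First, $\Delta>a$ on the compact set $C=\{\theta\in\Theta:|\theta|=A\}$. Second, the upper limit in (2.9) is less than $a$.

In (2.4), bound $(\theta-\theta^A)\cdot U_{\Lambda,z}$ by its supremum. For large $\Lambda$ and all $\theta\in\Theta$ with $|\theta|\ge A$, this gives
$$q_{\Lambda,\theta,z}\le e^{-|\Lambda|u_{\Lambda,z}(\theta,A)}\,q_{\Lambda,\theta^A,z}\le e^{a|\Lambda|}\,q_{\Lambda,\theta^A,z}.\tag{4.3}$$
By (b), $\theta^A\in C$. By Lemma 4.1 and Corollary 3.1, outside a rare family of events the right side of (4.3) is less than $q_{\Lambda,\theta_0,z}$, simultaneously for all these $\theta$. Every minimizer then lies in $\{\theta\in\Theta:|\theta|\le A\}$. This set is compact by (a), and the proof of Theorem 2.1 applies to it. □

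For $\tilde l_\Lambda$, under the uniform version of (2.9), integrate (4.3) in $z$ against the Gibbs distribution that defines $P_\theta$. The right side becomes $e^{a|\Lambda|}$ times an element of $\mathcal M_\Lambda(\theta^A)$. Corollary 3.1 covers all such elements at once, so the same proof applies.

## APPENDIX

We show that neither (a) nor (b) can be removed from Theorem 2.2. In both examples $d=1$, $m=2$, $\mu$ is uniform on $S=\{-1,0,1\}$, $T=\{-1,1\}$, $W=\{0\}$, $\Psi=0$ and $\kappa(y|x)=(1+xy)/2$. Take $z\equiv0$, $\Lambda=\{1,\dots,n\}$ and $\theta_0=0$. Then $K(0)=\{P_0\}$, where $P_0$ is the law of independent fair signs, and
$$q_\theta(y):=q_{\Lambda,\theta,z}(y)=\int\prod_{i=1}^n(1+x_iy_i)\,\pi_{\Lambda,\theta,z}(dx),\qquad q_0=1.$$

**EXAMPLE A.1** (only (a) fails). Let $\Phi_{\{i\}}=(x_i^2,x_i)$, with no other interactions, and let $\Theta=\{0\}\cup\{(1,h):0<h\le1\}$. Since $\Theta$ is bounded, (2.8), (2.9) and (b) hold vacuously. Under $(1,h)$ the $y_i$ are independent with a common mean $v(h)>0$, so (2.6) holds.

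As $h\downarrow0$, we have $v(h)\to0$ and $q_{(1,h)}=\prod_i(1+v(h)y_i)\to q_0$. The likelihood therefore attains its maximum on $\Theta$. If $\sum y_i>0$, then $q_{(1,h)}>1$ for small $h$, and so $|\hat\theta_\Lambda|\ge1$. The probability that $\sum y_i>0$ tends to $1/2$.

**EXAMPLE A.2** (only (b) fails). Let $J(0,0)=J(1,1)=0$ and $J(0,-1)=J(-1,0)=1$, and let $J=2$ otherwise. Take
$$\Phi_{\{i,i+1\}}=(-J(x_i,x_{i+1}),0),\qquad\Phi_{\{i\}}=(0,x_i),\qquad\Theta=\{0\}\cup\{(\beta,1):\beta\ge4\}.$$
Then $U_{\Lambda,z}=(-H,\sum x_i)$, where $H=\sum_{i=0}^nJ(x_i,x_{i+1})$ and $x_0=x_{n+1}=0$. Since $J\ge1$ off the diagonal, summing over one spin at a time gives the second of the relations
$$H(1,\dots,1)=4,\qquad\sum_xe^{-tH(x)}\le(1+2e^{-t})^n\quad(t\ge0).\tag{A.1}$$

*Identifiability.* Let $\theta=(\beta,1)\in\Theta$. Keeping only $x\equiv1$ in the denominator of $q_\theta$, we get
$$q_\theta(y)\le e^{4\beta-n}\sum_xe^{-\beta H(x)}\prod_ie^{x_i}(1+x_iy_i).$$
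For each value of $x_i$, $E_{P_0}\sqrt{e^{x_i}(1+x_iy_i)}\le\sqrt{e/2}$. Subadditivity of the square root and (A.1) give
$$E_{P_0}\sqrt{q_\theta}\le e^{2\beta}\Big(\frac{1+2e^{-\beta/2}}{\sqrt2}\Big)^n\le e^{2\beta}(0.9)^n.$$
By Jensen's inequality and Lemma 3.1(ii), $\Delta(\theta)\ge-2\log0.9>0$. This proves (2.8). It also proves (2.6), since $P_0\in K(\theta)$ would give $\Delta(\theta)=0$.

*The pressure condition.* Put
$$g(\theta)=\frac1n\log\sum_x\exp\{\theta\cdot U_{\Lambda,z}(x)-\max\theta\cdot U_{\Lambda,z}\}.$$
Then $u_{\Lambda,z}(\theta,A)=g(\theta)-g(\theta^A)$ and $0\le g(\theta)\le g(\theta^A)$. For $\theta\in\Theta$ with $|\theta|\ge A$, we have $\theta^A=(t,h)$ with $A/2\le t\le A$ and $h>0$. Comparison with $x\equiv1$ and (A.1) yield
$$|u_{\Lambda,z}(\theta,A)|\le g(\theta^A)\le 4A/n+2e^{-A/2}.$$
A general van Hove window consists of $j=o(|\Lambda|)$ maximal intervals, over which $|\Lambda|u_{\Lambda,z}$ is additive. The bound becomes $4Aj/|\Lambda|+2e^{-A/2}$, and (2.9) follows.

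*Inconsistency.* We have $H=0$ for $x\equiv0$, and $H=2$ when one spin is $-1$ and the others are 0. In every other case $H\ge4$. Hence, for fixed $n$ and $\beta\to\infty$,
$$q_{(\beta,1)}(y)=1-e^{-2\beta-1}\sum_{i=1}^ny_i+O(e^{-4\beta}).$$
This tends to $q_0$, so the likelihood attains its maximum on $\Theta$. If $\sum y_i<0$, the maximum exceeds 1, and so $|\hat\theta_\Lambda|\ge4$. The probability that $\sum y_i<0$ tends to $1/2$.

## REFERENCES

[1] Brandão, F. G. S. L., Harrow, A. W., Lee, J. R. and Peres, Y. (2013). Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements. arXiv:1308.6702.

[2] Comets, F. and Gidas, B. (1992). Parameter estimation for Gibbs distributions from partially observed data. *Ann. Appl. Probab.* **2** 142–170.

[3] Dereudre, D. and Lavancier, F. (2015). Consistency of likelihood estimation for Gibbs point processes. arXiv:1506.02887.

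[4] Douc, R., Moulines, E., Olsson, J. and van Handel, R. (2011). Consistency of the maximum likelihood estimator for general hidden Markov models. *Ann. Statist.* **39** 474–513.

[5] Georgii, H.-O. (1988). *Gibbs Measures and Phase Transitions.* de Gruyter, Berlin.

[6] Kiefer, S. and Sistla, A. P. (2016). Distinguishing hidden Markov chains. In *Proc. LICS '16.* ACM, New York. arXiv:1507.02314.

[7] Kraft, C. (1955). Some conditions for consistency and uniform consistency of statistical procedures. *Univ. California Publ. Statist.* **2** 125–141.

[8] Künsch, H., Geman, S. and Kehagias, A. (1995). Hidden Markov random fields. *Ann. Appl. Probab.* **5** 577–602.

[9] Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1** 38–53.

[10] Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4** 10–26.

[11] van Enter, A. C. D., Redig, F. and Verbitskiy, E. (2008). Gibbsian and non-Gibbsian states at Eurandom. arXiv:0804.4060.

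[12] Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* **20** 595–601.

[13] Younès, L. (1989). Parametric inference for imperfectly observed Gibbsian fields. *Probab. Theory Related Fields* **82** 625–645.
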